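# Sharp Adaptivity Gaps for Bayesian Fixed-Budget Best-Arm Identification in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much adaptive sampling can improve on fixed allocations in Bayesian fixed-budget best-arm identification (BAI). For every Gaussian prior on $K$ arms and every budget, we give a fixed allocation whose expected probability of error is at most $\lceil\sqrt{K-1}\rceil$ times that of any adaptive algorithm with the same budget. We also construct priors on which every fixed allocation loses a factor arbitrarily close to $\sqrt{K-1}$. In $d$-dimensional linear bandits, the two factors are $\lceil\sqrt d\rceil$ and $\sqrt d$. A single allocation is within a factor $\sqrt d+1$ of optimal for all log-concave priors, whereas without log-concavity the gap can be exponential in the budget. Finally, we determine the exact worst-case ratio of the algorithm PI-BAI(G-opt) of Nguyen et al. (2025). Our main tool is a dimension-free inequality: under a log-concave prior, multiplying the noise level by $k\ge1$ multiplies the Bayes error of any classification problem by at most $k+1$.

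## 1 INTRODUCTION

In fixed-budget BAI, a learner draws $n$ noisy rewards and then names the arm it believes to be best (Audibert et al., 2010). In the Bayesian version, the instance is drawn from a known prior, and the learner minimizes its expected probability of error (PoE). Nguyen et al. (2025) proposed a non-adaptive method for this problem, PI-BAI, which divides the budget among the arms before seeing any reward. They proved prior-dependent $O(1/\sqrt n)$ bounds for it in Gaussian multi-armed bandits (MAB), linear bandits and hierarchical bandits. They left open lower bounds for more than two arms, and the treatment of non-Gaussian models.

**The value of adaptivity.** An $O(1/\sqrt n)$ bound does not say how far a fixed allocation is from optimal. Priors matter most when they are informative and the budget is small. In that regime the PoE may be tiny, and its asymptotic rate need not have set in. We therefore ask: *for the same prior and the same budget, by what factor can an adaptive algorithm beat a fixed allocation?* We call this factor the adaptivity gap.

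**Prior works on lower bounds.** Atsidakou et al. (2022) proved a finite-budget lower bound of order $(n\log n)^{-1/2}$ for two arms. Huang et al. (2026) bounded $\liminf_n\sqrt n\,\mathrm{PoE}$ from below for $K$ independent Gaussian arms with a common prior variance. Komiyama et al. (2023) gave asymptotic results for the simple regret. These results do not control the gap uniformly over priors and budgets. Appendix A discusses other notions of adaptivity gap and the origins of our techniques.

**Contributions.** **1)** We determine the worst-case adaptivity gap under Gaussian priors. It is exactly $\sqrt{K-1}$ for MAB and exactly $\sqrt d$ for linear bandits when these numbers are integers, and it exceeds them by less than one otherwise. **2)** We give an explicit prior-dependent lower bound for all $K$ and $n$, and deduce the exact worst-case ratio between PI-BAI(G-opt) and the optimal algorithm. **3)** We show that the gap is at most $\sqrt d+1$ for every log-concave prior, and that it is unbounded for general priors, even with two independent arms. **4)** To obtain these results, we prove a scaling inequality for the Bayes error that holds for any partition of any log-concave measure.

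## 2 FIXED AND ADAPTIVE SAMPLING

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the closed simplex, $\|v\|_A^2=v^\top Av$, and $\preceq$ for the positive semidefinite order. The standard normal density and distribution function are $\varphi$ and $\Phi$. The vector $Z$ is standard normal and independent of $\theta$.

**Background.** There are $K\ge2$ distinct arms $x_1,\dots,x_K$ spanning $\mathbb R^d$, and $\theta\sim P_0$. Pulling arm $A_t$ returns $Y_t\sim\mathcal N(x_{A_t}^\top\theta,\sigma^2)$. The best arm is $i_*(\theta)=\arg\max_i x_i^\top\theta$, which is almost surely unique when $P_0$ has a density. After observing the history $H_n$, the learner outputs $J_n$, and its expected PoE is $\mathbb P(J_n\ne i_*(\theta))$. We write $\mathcal P_n^\star$ for the infimum of this quantity over all adaptive, possibly randomized, algorithms. A Gaussian prior means $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$.

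**Fixed allocations.** For $M\succeq0$, let $\mathcal E(M)$ be the experiment that reveals $S\sim\mathcal N(M\theta,M)$. If $M\succ0$, this is equivalent to revealing $\theta+M^{-1/2}Z$. Its Bayes error is
$$R(M)=\mathbb E\Big[1-\max_i\mathbb P(i_*(\theta)=i\mid S)\Big].$$
By sufficiency, pulling each arm $i$ exactly $n\omega_i$ times is the experiment $\mathcal E(M_\omega)$, where
$$M_\omega=\frac n{\sigma^2}\sum_i\omega_ix_ix_i^\top .$$
Let $\mathcal P_n^{\rm fix}=\inf_{\omega\in\Delta_K}R(M_\omega)$. The adaptivity gap is $\mathcal P_n^{\rm fix}/\mathcal P_n^\star$. As in the proofs of Nguyen et al. (2025), we do not round $n\omega_i$. Remark B.3 accounts for rounding.

**Decision rules.** The error $R(M_\omega)$ is attained by returning the arm most likely to be best. PI-BAI instead returns the arm $J_n$ with the largest posterior mean, and we denote its expected PoE by $\mathcal P_n^{\rm PI}(\omega)$. Under a Gaussian prior, the posterior of $(x_i-x_{J_n})^\top\theta$ is Gaussian with nonpositive mean, so
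$$\mathbb P(i_*(\theta)=i\mid H_n)\le\tfrac12\qquad\text{for all } i\neq J_n. \tag{1}$$
The two rules thus agree whenever some arm has posterior probability above $1/2$. Hence $\mathcal P_n^{\rm PI}(\omega)\le2R(M_\omega)$.

## 3 ALLOCATION STRATEGIES

We analyze three allocations. The last two are defined for Gaussian priors.

**Allocation by classical design.** Let $\omega^{\rm KW}$ maximize $\det M_\omega$. It depends on neither the prior nor the budget, and it is uniform in MAB. By the theorem of Kiefer and Wolfowitz (1960),
$$\frac n{\sigma^2}\max_i\|x_i\|^2_{M_{\omega^{\rm KW}}^{-1}}=d. \tag{2}$$

**Allocation by Bayesian G-optimal design.** Let $\hat\Sigma_\omega=(\Sigma_0^{-1}+M_\omega)^{-1}$ be the posterior covariance. The allocation $\omega^{\rm G}$ used by PI-BAI(G-opt) maximizes $\log\det(\Sigma_0^{-1}+M_\omega)$, which we do over the closed simplex. Its first-order optimality condition is
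$$\frac n{\sigma^2}\max_i\|x_i\|^2_{\hat\Sigma_{\omega^{\rm G}}}=\operatorname{tr}\big(\hat\Sigma_{\omega^{\rm G}}M_{\omega^{\rm G}}\big)=:d_{\rm eff}<d. \tag{3}$$

**Allocation by contrast design.** Only differences between arms matter for BAI. Let the rows of $C\in\mathbb R^{r\times d}$ be a basis of $\operatorname{span}\{x_i-x_j\}$, so that $r\le\min\{d,K-1\}$. Define
$$\Lambda(M)=\big(C(\Sigma_0^{-1}+M)^{-1}C^\top\big)^{-1},\qquad Q(M)=\Lambda(M)-\Lambda(0).$$
Here $\Lambda(M)$ is the posterior precision of $C\theta$, and $Q(M)$ is the part of it gained from the data. We let $\omega^{\rm C}$ maximize $\det Q(M_\omega)$. This is a variant of the classical $D_A$ criterion. Its logarithm is concave in $\omega$ (Appendix B.3), so computing $\omega^{\rm C}$ is a convex problem.

## 4 BANDIT SETTINGS

We outline the proofs of the bounds in Section 5 and complete them in Appendix B. The tightness claims are proved in Section 6.

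### 4.1 Multi-Armed Bandits

Here $d=K$ and $x_i=e_i$, so $r=K-1$.

**Theorem 4.1 (Adaptivity gap for MAB).** *For every Gaussian prior and every budget $n$,*
$$\mathcal P_n^\star\ \ge\ \frac{R(M_{\omega^{\rm C}})}{\lceil\sqrt{K-1}\rceil}.$$
*For every $\varepsilon>0$, there are independent Gaussian priors on the arms and a budget $n$ such that $\mathcal P_n^{\rm fix}\ge(\sqrt{K-1}-\varepsilon)\,\mathcal P_n^\star$.*

The bound has no additive term and allows arbitrary prior means, variances and correlations. For $K=2$, it says that no adaptive algorithm improves on the allocation that minimizes the posterior variance of $\theta_1-\theta_2$. For $K=10$, the size of the MAB experiments of Nguyen et al. (2025), the worst-case gap is exactly $3$.

### 4.2 Linear Bandits

**Theorem 4.2 (Adaptivity gap for linear bandits).** *For every arm set, Gaussian prior and budget $n$,*
$$\mathcal P_n^\star\ \ge\ \frac{R(M_{\omega^{\rm C}})}{\lceil\sqrt r\rceil}\ \ge\ \frac{R(M_{\omega^{\rm C}})}{\lceil\sqrt d\rceil}.$$
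*For every $d$ and $\varepsilon>0$, there are $d+1$ arms in $\mathbb R^d$, a Gaussian prior and a budget $n$ such that $\mathcal P_n^{\rm fix}\ge(\sqrt d-\varepsilon)\,\mathcal P_n^\star$.*

**An explicit bound.** For $g>0$ and $p\in(0,1)$, define
$$\psi_g(p)=\frac1\pi\int_0^{1/\sqrt g}\frac{e^{-a^2(1+u^2)/2}}{1+u^2}\,du,\qquad a=\Phi^{-1}(p), \tag{4}$$
and set $\psi_g(0)=\psi_g(1)=0$.

**Theorem 4.3 (Prior-dependent lower bound).** *For a Gaussian prior, let $p_i$ be the prior probability that arm $i$ is best, and let $g=\frac n{\sigma^2}\max_i\|x_i\|^2_{\Sigma_0}$. Then*
$$\mathcal P_n^\star\ \ge\ \frac12\sum_{i\in[K]}\psi_g(p_i).$$

As a check, take two independent arms with prior variance $\sigma_0^2$. For large $n$ the bound is asymptotic to
$$\frac{\sigma}{\pi\sigma_0\sqrt n}\exp\Big(-\frac{(\mu_{0,1}-\mu_{0,2})^2}{4\sigma_0^2}\Big),$$
which is within a factor $\sqrt2$ of the asymptotic bound of Huang et al. (2026). Because Theorem 4.3 holds for every prior and budget, we can also apply it to a posterior. This gives the next result.

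**Theorem 4.4 (Exact ratio of PI-BAI(G-opt)).** *For every arm set, Gaussian prior and budget $n$,*
$$\mathcal P_n^{\rm PI}(\omega^{\rm G})\ \le\ \frac{\pi}{\arctan(1/\sqrt{d_{\rm eff}})}\,\mathcal P_n^\star\ \le\ \pi\sqrt{1+d_{\rm eff}}\;\mathcal P_n^\star .$$
*The first factor cannot be reduced for any $d\ge2$ and any value $d_{\rm eff}\in(0,d-1)$.*

In dimension $d\ge2$, the worst-case ratio of PI-BAI(G-opt) therefore lies between $\pi\sqrt{d-1}$ and $\pi\sqrt{d+1}$. By Theorem 4.2, changing the allocation and the decision rule improves this by a factor tending to $\pi$ as $d\to\infty$. Any further improvement in the leading term requires adaptivity.

### 4.3 Hierarchical Bandits

In this model, $L$ effects $\mu\sim\mathcal N(\nu,\Sigma)$ generate conditionally independent arm means $\theta_i\sim\mathcal N(b_i^\top\mu,\sigma_{0,i}^2)$, with $\sigma_{0,i}>0$. Integrating out $\mu$ gives a MAB with a correlated Gaussian prior, so Theorem 4.1 applies. When the effects explain most of the prior variance, we also get a bound that does not grow with $K$.

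**Corollary 4.5 (Lower bound for hierarchical bandits).** *For every budget $n$,*
$$\mathcal P_n^\star\ \ge\ \frac{\mathcal P_n^{\rm PI}(\omega^{\rm G})}{\pi\sqrt{1+\min\{K,\ L+n\max_i\sigma_{0,i}^2/\sigma^2\}}}.$$

### 4.4 Beyond Gaussian Priors

Log-concave priors include Laplace and logistic priors, uniform priors on convex bodies, and Gaussian priors restricted by order or sign constraints. Their posteriors are generally not Gaussian, yet the gap is almost unchanged.

**Theorem 4.6 (Adaptivity gap for log-concave priors).** *For every arm set, every prior with a log-concave density, and every budget $n$,*
$$\mathcal P_n^\star\ \ge\ \frac{R(M_{\omega^{\rm KW}})}{\sqrt d+1}.$$
*In contrast, there is a prior on two independent arms, not log-concave, for which $\mathcal P_n^{\rm fix}/\mathcal P_n^\star\ge e^{n/8-o(n)}$.*

By Theorem 4.2, the factor $\sqrt d+1$ is optimal up to the additive $1$. In MAB, uniform sampling followed by the Bayes decision rule is thus within a factor $\sqrt K+1$ of optimal for all log-concave priors and all budgets.

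## 5 GENERAL PROOF SCHEME

**From adaptive to fixed experiments.** The first step removes the dependence of the actions on the history. We regard it as folklore.

**Lemma 5.1 (Completing an experiment).** *Let $V=\sigma^{-2}\sum_{t\le n}x_{A_t}x_{A_t}^\top$. If an algorithm satisfies $V\preceq M$ on every history, then its expected PoE is at least $R(M)$. Also, $R(M')\le R(M)$ whenever $M\preceq M'$.*

For $A\succ0$, the Cauchy–Schwarz inequality gives $xx^\top\preceq\|x\|^2_{A^{-1}}A$. Hence every algorithm satisfies
$$V\ \preceq\ \Big(\frac n{\sigma^2}\max_i\|x_i\|^2_{A^{-1}}\Big)A. \tag{5}$$
With (2), this yields $\mathcal P_n^\star\ge R(dM_{\omega^{\rm KW}})$.

**Key scaling inequality.** The last bound compares algorithms with different budgets. To compare them at the same budget, we must limit how fast $R$ can fall as the information grows. For general priors it can fall exponentially. Log-concavity rules this out at every scale.

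**Theorem 5.2 (Scaling of the Bayes error).** *Let $P_0$ have a log-concave density on $\mathbb R^d$. Define $R$ with an arbitrary measurable $f:\mathbb R^d\to[K]$ in place of $i_*$, and let $M\succ0$.*

*(a) For every real $k\ge1$, $\;R(M)\le(k+1)\,R(k^2M)$.*

*(b) If $P_0$ is Gaussian and $k\ge1$ is an integer, then $R(M)\le k\,R(k^2M)$.*

Both proofs turn a good rule for low noise into a good rule for high noise. For (b), we join $\theta$ to the noisy observation by $k$ identically distributed small rotations. A general log-concave prior has no such symmetry. For (a), we instead map the noisy observation to the law of the less noisy one by a contraction. We then apply a randomized version of the low-noise Bayes rule, chosen so that its gradient is bounded by the posterior error.

## 6 TIGHT EXAMPLES

We use the following fact, proved in Lemma B.2. If $N\sim\mathcal N(0,1)$ is observed in Gaussian noise of variance $1/g$, the Bayes error for deciding whether $N\le\Phi^{-1}(p)$ is $\psi_g(p)$.

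### 6.1 One Control and Many Unlikely Challengers

This example proves tightness in Theorems 4.1 and 4.2. Let $\sigma=1$. Take the arms $x_0=0$ and $x_i=e_i$ for $i\in[r]$ in $\mathbb R^r$, with independent $\theta_i\sim\mathcal N(-a,1)$ and $a>0$. Write $\theta_0=0$ and $\beta=\Phi(-a)$. We fix $a$ and $r$, and let $n\to\infty$.

**Every fixed allocation.** Give each arm $\sqrt n$ extra pulls, which can only reduce the error. The resulting counts satisfy $n_i\ge\sqrt n$ and $\sum_{i\ge1}n_i\le n+r\sqrt n$.

Let $\pi_i=\mathbb P(\theta_i>0\mid H_n)$. These variables are independent and have mean $\beta$. The posterior probabilities $p_i$ of being best satisfy
$$p_0=\prod_j(1-\pi_j),\qquad p_i\ge\pi_i\prod_{j\ne i}(1-\pi_j).$$
Whichever arm is most probable, we have $1-\max_ip_i\ge\sum_{i\ge1}\min\{p_0,p_i\}$. The Bayes error is therefore at least
$$(1-\beta)^{r-1}\sum_{i\ge1}\mathbb E\min\{\pi_i,1-\pi_i\}=(1-\beta)^{r-1}\sum_{i\ge1}\psi_{n_i}(\beta).$$
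By (4), $\psi_m(\beta)\sim\varphi(a)\sqrt{2/(\pi m)}$ as $m\to\infty$. Jensen's inequality for $m\mapsto m^{-1/2}$ gives, uniformly over allocations,
$$\mathcal P_n^{\rm fix}\ \ge\ (1-o(1))\,(1-\beta)^{r-1}\,r^{3/2}\,\varphi(a)\sqrt{\frac2{\pi n}}. \tag{6}$$

**A two-stage algorithm.** Pull each arm $i\ge1$ exactly $\lfloor n^{4/5}\rfloor$ times. Keep the two arms with the largest empirical means, counting arm $0$ as having mean $0$. If the pair is $\{0,i\}$, spend the remaining budget on $i$. Otherwise split it evenly between the two arms. Return the winner according to the second-stage means.

Let $h=n^{-1/3}$. With probability $1-o(1/n)$, all first-stage errors are at most $h/2$. On this event, the best arm is discarded only if two other arms are within $h$ of it. That has probability $O(h^2)=o(n^{-1/2})$.

If the best arm is kept, an error requires a wrong comparison in a pair with $\max\{\theta_i,\theta_j\}\ge0$. We take a union bound over pairs, using dominated convergence and $\int\Phi(-|u|)\,du=\sqrt{2/\pi}$.

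- For a pair $\{0,i\}$, the comparison has noise variance $(1+o(1))/n$, and $\theta_i$ has density $\varphi(a)$ at zero. The pair contributes at most $(1+o(1))\,\varphi(a)\sqrt{2/(\pi n)}$.
- For a pair $i,j\ge1$, the noise variance is $(4+o(1))/n$. On the event $\max\{\theta_i,\theta_j\}\ge0$, the difference $\theta_i-\theta_j$ has a bounded continuous density, whose value at zero is $\int_0^\infty\varphi(u+a)^2du\le\beta\varphi(a)$. The pair contributes at most $(2+o(1))\,\beta\varphi(a)\sqrt{2/(\pi n)}$.

Summing these terms,
$$\mathcal P_n^\star\ \le\ (1+o(1))\,\big(1+(r-1)\beta\big)\,r\,\varphi(a)\sqrt{\frac2{\pi n}}. \tag{7}$$
By (6) and (7),
$$\liminf_{n\to\infty}\frac{\mathcal P_n^{\rm fix}}{\mathcal P_n^\star}\ \ge\ \sqrt r\;\frac{(1-\beta)^{r-1}}{1+(r-1)\beta}.$$
The right side tends to $\sqrt r$ as $a\to\infty$. Taking $r=d$ proves tightness in Theorem 4.2.

**From linear bandit to MAB.** Take $r=K-1$ and give arm $0$ an independent mean $\theta_0\sim\mathcal N(0,n^{-2})$. This changes the best arm with probability at most $\sum_{i\ge1}\mathbb P(|\theta_i|\le|\theta_0|)=O(1/n)$. Pulls of arm $0$ carry no information about the other arms. Hence (6) and (7) still hold, which proves tightness in Theorem 4.1. ∎

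### 6.2 A Worst Case for PI-BAI(G-opt)

Fix $d\ge2$ and $0<g<m:=d-1$. Let $\sigma^2=n$, and index the coordinates by $0,\dots,m$. For a large $c>1$, take the arms
$$e_0,\quad -e_0,\quad e_1,\dots,e_m,\quad -c^{-2}e_1 .$$
The coordinates of $\theta$ are independent, with $\theta_0\sim\mathcal N(0,g)$ and $\theta_j\sim\mathcal N\big(-c,(1/g-1/m)^{-1}\big)$ for $j\ge1$.

The uniform allocation on $e_1,\dots,e_m$ gives $\hat\Sigma_\omega=gI_d$. It satisfies (3) with $d_{\rm eff}=g$, so it is optimal. By strict concavity of $\log\det$, the optimal matrix $M_\omega$ is unique. Hence PI-BAI(G-opt) never pulls $\pm e_0$, and the posterior means of these two arms remain $0$.

As $c\to\infty$, with probability tending to one, the arm $-c^{-2}e_1$ has positive posterior mean while the best arm is $e_0$ or $-e_0$. Thus $\mathcal P_n^{\rm PI}(\omega^{\rm G})\to1$.

A competitor can pull $e_0$ throughout and choose between $\pm e_0$ by the sign of the empirical mean. Its PoE tends to $\psi_g(1/2)=\arctan(1/\sqrt g)/\pi$. This proves tightness in Theorem 4.4. ∎

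### 6.3 An Exponential Gap Without Log-Concavity

Let $\sigma=1$. Take two independent arms, with $\theta_1$ uniform on $\{-1,1,10\}$ and $\theta_2$ uniform on $\{0,9,11\}$.

A fixed allocation gives some arm at most $n/2$ pulls. If it is arm $1$, consider the instances $(\pm1,0)$. Otherwise consider $(10,10\pm1)$. In either case the PoE is at least $\frac29\Phi(-\sqrt{n/2})=e^{-n/4-o(n)}$.

An adaptive algorithm can pull each arm $\lfloor n/8\rfloor$ times and compare the empirical means with $5$. If exactly one exceeds $5$, it returns that arm. If neither does, it spends the remaining budget testing $\theta_1=\pm1$. If both do, it spends it testing $\theta_2=10\pm1$. Its PoE is at most
$$2\Phi\big(-4\sqrt{\lfloor n/8\rfloor}\big)+\Phi\big(-\sqrt{3n/4}\big)=e^{-3n/8+o(n)}.$$
This proves the second claim of Theorem 4.6. ∎

## 7 CONCLUSION

Under Gaussian and log-concave priors, adaptivity can reduce the expected PoE by a factor of about $\sqrt d$, and at no budget can it do more. For Gaussian priors our answer is exact when $d$, or $K-1$ in MAB, is a perfect square. In the other cases an additive uncertainty of at most one remains. Proving Theorem 5.2(b) for all real $k\ge1$ would remove it for Gaussian priors, but we do not know whether that extension holds. Our proofs also rely on Gaussian rewards, and the gap for other reward families remains open.

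## A EXTENDED RELATED WORK

**Other adaptivity gaps.** Guha and Munagala (2008) give an $\Omega(\sqrt K)$ gap for the expected reward of the selected arm, using discrete rewards and priors. Degenne (2023) compares adaptive and static sampling through frequentist error exponents. Maiti et al. (2026) compare them through the minimax sample complexity of $\varepsilon$-BAI. We compare error probabilities for each prior at the same budget.

**Origins of the techniques.** An argument in the spirit of Lemma 5.1 is used for adaptive composition in differential privacy (Smith and Thakurta, 2022). Theorem 5.2(b) adapts the rotation argument of Kane (2011) and Kindler and O'Donnell (2012). We let the angle depend on the coordinate and alternate between the true labeling and the Bayes rule.

Theorem 5.2(a) combines three existing ideas:

- The heat-flow contraction is due to Kim and Milman (2012), in the form given by Klartag and Putterman (2021).
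- The function $F$ below is the threshold distribution of Neeman (2014), who built on Kothari et al. (2014) and on the gradient estimate of Bakry and Ledoux (1996). Lemma B.1 is a version of that estimate.
- Bounding the effect of noise by an integrated gradient follows Ledoux (1994).

Neeman's result concerns a single set under a stationary diffusion. Here we need the Bayes error of a partition into many sets under additive noise, with no loss in the number of sets.

## B MISSING PROOFS

### B.1 Technical Lemmas

We use three published results.

- **Prékopa (1973).** Marginals and convolutions of integrable log-concave functions are log-concave.
- **Caffarelli (2000), in dimension one.** A law on $\mathbb R$ with density $\ell\varphi$, where $\ell$ is log-concave, is the image of $\mathcal N(0,1)$ under a nondecreasing $1$-Lipschitz map.
- **Borell (1985); see also Mossel and Neeman (2015).** Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I_d$, where $0<\varrho<1$. If $\mathbb P(X\in A)=\Phi(a)$ and $\mathbb P(X'\in B)=\Phi(b)$, then $\mathbb P(X\in A,X'\in B)\le\mathbb P(X_1\le a,X_1'\le b)$.

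Let $\mathcal I(p)=\varphi(\Phi^{-1}(p))$. This function is concave, symmetric about $1/2$, and zero at $0$ and $1$.

**Lemma B.1 (Covariance bound).** *Let $X$ have density $\ell(x)e^{-\|x\|^2/2}$ with $\ell$ log-concave. For every vector $u$ and every event $E$ of probability $p$,*
$$\operatorname{Cov}(\mathbf 1_E,u^\top X)\le\|u\|\,\mathcal I(p).$$
*In particular, $\mathbb E\big[(u^\top(X-\mathbb EX))_+\big]\le\|u\|/\sqrt{2\pi}$.*

*Proof.* Assume $\|u\|=1$. By the theorems of Prékopa and Caffarelli, $u^\top X$ has the law of $T(N)$, where $N\sim\mathcal N(0,1)$ and $T$ is nondecreasing and $1$-Lipschitz. Among events of probability $p$, the covariance is largest for an upper tail of $u^\top X$. With $a=\Phi^{-1}(1-p)$, it is therefore at most
$$\operatorname{Cov}(\mathbf 1_{N>a},T(N))\le\operatorname{Cov}(\mathbf 1_{N>a},N)=\varphi(a)=\mathcal I(p).$$
The inequality holds because $\mathbf 1_{N>a}$ and $N-T(N)$ are both nondecreasing in $N$. For the last claim, take $E=\{u^\top(X-\mathbb EX)>0\}$ and use $\mathcal I\le1/\sqrt{2\pi}$. ∎

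**Lemma B.2 (One-dimensional error).** *Let $N,N'$ be jointly Gaussian standard variables with correlation $\varrho=\sqrt{g/(1+g)}$. The Bayes error for guessing $\mathbf 1\{N\le\Phi^{-1}(p)\}$ from $N'$ is $\psi_g(p)$. Moreover,*
$$\psi_g(p)\ \ge\ \frac2\pi\arctan(1/\sqrt g)\,\min\{p,1-p\}. \tag{8}$$

*Proof.* Let $a=\Phi^{-1}(p)$ and $e(a,b)=\mathbb P(\mathbf 1_{N\le a}\ne\mathbf 1_{N'\le b})$. The conditional median of $N$ is $\varrho N'$, so the Bayes error is $e(a,a/\varrho)=\min_be(a,b)$. At this minimum $\partial_be=0$, and hence
$$\frac d{da}e(a,a/\varrho)=\varphi(a)\big(1-2\,\mathbb P(N'\le a/\varrho\mid N=a)\big)=\varphi(a)\big(1-2\Phi(a/\sqrt g)\big).$$
The right side of (4) has the same derivative in $a$, and both quantities vanish as $a\to-\infty$. So they are equal.

It follows that $\psi_g'(p)=1-2\Phi(\Phi^{-1}(p)/\sqrt g)$ is decreasing. Thus $\psi_g$ is concave. It vanishes at $0$ and $1$ and equals $\arctan(1/\sqrt g)/\pi$ at $1/2$, which gives (8). ∎

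**Proof of Lemma 5.1.** After round $n$, reveal an extra observation $S'\sim\mathcal N((M-V)\theta,\,M-V)$. Set $S=\sigma^{-2}\sum_tY_tx_{A_t}+S'$. In the likelihood ratio of all the data under $\theta$ against $\theta=0$, the factors coming from the policy cancel. The ratio equals
$$\exp\big(\theta^\top S-\tfrac12\theta^\top M\theta\big).$$
For every $\theta$, this ratio has mean one under the parameter $0$. This identifies the moment generating function of $S$, so $S\sim\mathcal N(0,M)$ under the parameter $0$. By exponential tilting, $S\sim\mathcal N(M\theta,M)$ under $\theta$.

The posterior given all the data depends only on $S$, and $(\theta,S)$ has the same law as in $\mathcal E(M)$. No decision can therefore have error below $R(M)$. Completing $\mathcal E(M)$ in the same way by an independent copy of $\mathcal E(M'-M)$ proves the second claim. ∎

### B.2 Proof of the Scaling Inequality

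**Proof of Theorem 5.2(b).** After an affine change of coordinates, $\theta\sim\mathcal N(0,I_d)$ and $M=\operatorname{diag}(\cot^2\alpha_j)$ with $\alpha_j\in(0,\pi/2)$. For $s\in[0,1]$, define
$$\xi_s=\big(\theta_j\cos(s\alpha_j)+Z_j\sin(s\alpha_j)\big)_{j\le d}.$$
Then $\xi_0=\theta$, and observing $\xi_1$ is the experiment $\mathcal E(M)$.

Observing $\xi_{1/k}$ is the experiment with matrix $\operatorname{diag}(\cot^2(\alpha_j/k))$. This matrix dominates $k^2M$, because $\tan(\alpha/k)\le\tan(\alpha)/k$ by convexity. Hence some rule $\delta$ satisfies
$$\mathbb P\big(f(\xi_0)\ne\delta(\xi_{1/k})\big)\le R(k^2M).$$

The $j$-th coordinates of $\xi_s$ and $\xi_{s'}$ have covariance $\cos((s-s')\alpha_j)$, and different coordinates are independent. So each pair $(\xi_{l/k},\xi_{(l+1)/k})$, in either order, has the law of $(\xi_0,\xi_{1/k})$. Consider the $k+1$ labels
$$f(\xi_0),\ \delta(\xi_{1/k}),\ f(\xi_{2/k}),\ \delta(\xi_{3/k}),\ \dots$$
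Two consecutive labels differ with probability at most $R(k^2M)$. The last label is a function of $\xi_1$, and it differs from $f(\theta)$ with probability at most $kR(k^2M)$. ∎

**Proof of Theorem 5.2(a).** Linear changes of coordinates preserve log-concavity, so assume $k^2M=I_d$. Let $W_s=\theta+sZ$ for $s\in[1,k]$. Then $R(M)$ is the Bayes error from $W_k$, and $R_1:=R(I_d)$ is the Bayes error from $W_1$. We discard labels of prior probability zero, and we may assume that at least two remain.

Let $\rho_0$ be the prior density. Given $W_s=y$, the vector $Z$ has density proportional to $\rho_0(y-sz)e^{-\|z\|^2/2}$. So Lemma B.1 applies to it.

*Step 1: a smooth rule for low noise.* Let $p_i(y)=\mathbb P(f(\theta)=i\mid W_1=y)\in(0,1)$ and $\epsilon(y)=1-\max_ip_i(y)$, so that $\mathbb E\,\epsilon(W_1)=R_1$. Differentiating Bayes' formula gives
$$\nabla p_i(y)=\operatorname{Cov}\big(\mathbf 1_{f(\theta)=i},\,\theta\mid W_1=y\big).$$
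Since $\theta=y-Z$ under this conditioning, Lemma B.1 gives $\|\nabla p_i\|\le\mathcal I(p_i)$. Define
$$F(p)=\sqrt{\frac\pi2}\int_0^p\frac{\min\{u,1-u\}}{\mathcal I(u)}\,du,\qquad q_i=F(p_i).$$
Substituting $u=\Phi(a)$ shows that $F(1)=\sqrt{\pi/2}\int\Phi(-|a|)\,da=1$. By symmetry, $F(1-p)=1-F(p)$.

Since $\mathcal I$ is concave with $\mathcal I(0)=0$, the ratio $u/\mathcal I(u)$ is nondecreasing. Thus $F$ is convex on $[0,1/2]$, with $F(0)=0$ and $F(1/2)=1/2$. On that interval it is therefore superadditive and satisfies $F(p)\le p$.

We claim that, pointwise,
$$\sum_iq_i\le1,\qquad 1-\sum_ip_iq_i\le2\epsilon,\qquad\sum_i\|\nabla q_i\|\le\sqrt{2\pi}\,\epsilon. \tag{9}$$
If $\epsilon\ge1/2$, then $q_i\le p_i$ for all $i$, and the first two claims follow. Otherwise let $j$ be the most probable label. Superadditivity gives $\sum_{i\ne j}q_i\le F(\epsilon)=1-q_j$, which is the first claim. Also $q_j\ge p_j$, so $1-p_jq_j\le1-(1-\epsilon)^2\le2\epsilon$, which gives the second. In both cases,
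$$\sum_i\|\nabla q_i\|\le\sum_iF'(p_i)\,\mathcal I(p_i)=\sqrt{\frac\pi2}\sum_i\min\{p_i,1-p_i\}\le\sqrt{2\pi}\,\epsilon .$$

*Step 2: a contraction between noise levels.* The density $\rho_s$ of $W_s$ is positive and smooth in $(s,y)$, and it is log-concave by Prékopa's theorem. Set
$$v_s(y)=\mathbb E[Z\mid W_s=y]=-s\nabla\log\rho_s(y).$$
Its Jacobian is
$$Dv_s(y)=-s\nabla^2\log\rho_s(y)=\frac{I_d-\operatorname{Cov}(Z\mid W_s=y)}{s}.$$
The first expression shows $Dv_s\succeq0$, and the second shows $Dv_s\preceq I_d$.

The equation $\partial_s\Psi_s=v_s(\Psi_s)$ with $\Psi_1=\mathrm{id}$ therefore defines smooth diffeomorphisms of $\mathbb R^d$. Because $Dv_s\succeq0$, the distance $\|\Psi_s(y)-\Psi_s(y')\|$ is nondecreasing in $s$. The heat equation
$$\partial_s\rho_s=s\Delta\rho_s=-\operatorname{div}(\rho_sv_s)$$
shows that $\rho_s(\Psi_s)\det D\Psi_s$ is constant in $s$. Hence $\Psi_s$ maps the law of $W_1$ to the law of $W_s$.

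Let $T_s=\Psi_s^{-1}$ and $U_s=T_s(W_s)$. Then $T_s$ is $1$-Lipschitz, $U_1=W_1$, and every $U_s$ has the law of $W_1$. Differentiating $T_s\circ\Psi_s=\mathrm{id}$ gives $\partial_sT_s=-DT_s\,v_s$, so
$$\frac{dU_s}{ds}=DT_s(W_s)\big(Z-\mathbb E[Z\mid W_s]\big). \tag{10}$$

*Step 3: a rule for high noise.* On observing $W_k$, output $i$ with probability $q_i(U_k)$, and count any leftover probability as an error. By (9) this is a valid rule, and
$$R(M)\le\mathbb E\big[1-q_{f(\theta)}(U_k)\big]\le\mathbb E\big[1-q_{f(\theta)}(W_1)\big]+\int_1^k\sum_i\mathbb E\Big[\Big(-\frac d{ds}q_i(U_s)\Big)_+\Big]ds .$$
By the second claim in (9), the first term on the right is at most $2R_1$.

By (10), $-\frac d{ds}q_i(U_s)=u^\top(Z-\mathbb E[Z\mid W_s])$, where $u=-DT_s(W_s)^\top\nabla q_i(U_s)$. This vector is a function of $W_s$, and $\|u\|\le\|\nabla q_i(U_s)\|$. Apply Lemma B.1 conditionally on $W_s$, and then the third claim in (9). The integrand is at most
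$$\frac1{\sqrt{2\pi}}\,\mathbb E\sum_i\|\nabla q_i(U_s)\|\le\mathbb E\,\epsilon(U_s)=R_1 .$$
Hence $R(M)\le2R_1+(k-1)R_1=(k+1)R_1$. ∎

### B.3 Proofs of the Adaptivity Bounds

**Proof of the bound in Theorem 4.6.** By (2), (5) and Lemma 5.1, $\mathcal P_n^\star\ge R(dM_{\omega^{\rm KW}})$. Apply Theorem 5.2(a) with $k=\sqrt d$. ∎

**Proof of the bounds in Theorems 4.1 and 4.2.** The standard identity
$$u^\top\Lambda(M)u=\min_{v:\,Cv=u}v^\top(\Sigma_0^{-1}+M)v$$
shows that $Q$ is concave and nondecreasing in the order $\preceq$. It also shows that $Q(M)\succeq0$, with $Q(M)\succ0$ when $M\succ0$. In particular, $\log\det Q(M_\omega)$ is concave in $\omega$, and $Q_*:=Q(M_{\omega^{\rm C}})\succ0$.

For any $\omega\in\Delta_K$ and $t\in[0,1]$, concavity and optimality give
$$\det\big((1-t)Q_*+tQ(M_\omega)\big)\le\det Q\big(M_{(1-t)\omega^{\rm C}+t\omega}\big)\le\det Q_* .$$
Differentiating at $t=0$ gives $\operatorname{tr}(Q_*^{-1}Q(M_\omega))\le r$. Therefore
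$$Q(M_\omega)\preceq rQ_*\qquad\text{for all }\omega\in\Delta_K. \tag{11}$$

The best arm is a function of $\eta=C\theta$, whose prior is Gaussian with precision $\Lambda(0)$. Let $\tilde R(A)$ be the Bayes error after observing $\mathcal N(A\eta,A)$.

Consider any experiment whose posterior for $\eta$ is Gaussian with the deterministic precision $\Lambda(0)+A$. Its posterior mean $\hat\eta$ is independent of $\eta-\hat\eta$. Dividing characteristic functions then shows that the law of $\hat\eta$ is determined by $A$ and the prior. So every such experiment has Bayes error $\tilde R(A)$. In particular, $R(M_{\omega^{\rm C}})=\tilde R(Q_*)$.

Now run any adaptive algorithm, and let $k=\lceil\sqrt r\rceil$. Its matrix $V$ equals $M_\omega$, where $\omega$ is the random vector of empirical pull frequencies. Its posterior for $\eta$ is Gaussian with precision $\Lambda(0)+Q(V)$. By (11), $A'=k^2Q_*-Q(V)\succeq0$. Revealing an extra observation $\mathcal N(A'\eta,A')$ makes the posterior precision exactly $\Lambda(0)+k^2Q_*$. Theorem 5.2(b), applied to $\eta$, now gives
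$$\mathcal P_n^\star\ \ge\ \tilde R(k^2Q_*)\ \ge\ \frac{\tilde R(Q_*)}k\ =\ \frac{R(M_{\omega^{\rm C}})}{k}.$$
Theorem 4.1 is the case $r=K-1$. ∎

### B.4 Proofs of the Explicit Bound and the Ratio of PI-BAI

**Proof of Theorem 4.3.** By (5) with $A=\Sigma_0^{-1}$ and Lemma 5.1, $\mathcal P_n^\star\ge R(g\Sigma_0^{-1})$. Let $X=\Sigma_0^{-1/2}(\theta-\mu_0)$. The experiment $\mathcal E(g\Sigma_0^{-1})$ is equivalent to observing $X'=(\sqrt gX+Z)/\sqrt{1+g}$. For any rule $\delta$,
$$\mathbb P\big(\delta(X')\ne i_*(\theta)\big)=\frac12\sum_i\mathbb P\big(\mathbf 1_{i_*(\theta)=i}\ne\mathbf 1_{\delta(X')=i}\big).$$
By Borell's theorem, the $i$-th probability on the right does not increase when its two sets are replaced by parallel half-spaces of the same Gaussian measures. By Lemma B.2, it is then at least $\psi_g(p_i)$. ∎

**Proof of the bound in Theorem 4.4.** Let $H$ be the data of PI-BAI with an allocation $\omega$, and let $J$ be its decision. Put
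$$p_i=\mathbb P(i_*(\theta)=i\mid H),\qquad g=\frac n{\sigma^2}\max_i\|x_i\|^2_{\hat\Sigma_\omega}.$$
Run any adaptive algorithm on the same $\theta$, with independent noise. Conditionally on $H$, it faces a Gaussian prior with covariance $\hat\Sigma_\omega$. By Theorem 4.3, (8) and (1), its conditional PoE is at least
$$\frac{\arctan(1/\sqrt g)}\pi\sum_i\min\{p_i,1-p_i\}\ \ge\ \frac{\arctan(1/\sqrt g)}\pi\sum_{i\ne J}p_i .$$
Taking expectations gives
$$\mathcal P_n^\star\ \ge\ \frac{\arctan(1/\sqrt g)}\pi\,\mathcal P_n^{\rm PI}(\omega). \tag{12}$$
For $\omega=\omega^{\rm G}$, (3) gives $g=d_{\rm eff}$. Finally, $\arctan(1/\sqrt g)=\arcsin(1/\sqrt{1+g})\ge1/\sqrt{1+g}$. ∎

**Proof of Corollary 4.5.** The prior covariance of the arm means is $\Sigma_0=B\Sigma B^\top+D$, where $B$ has rows $b_i^\top$ and $D=\operatorname{diag}(\sigma_{0,i}^2)$. Let $M=M_{\omega^{\rm G}}$, and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $M^{1/2}\Sigma_0M^{1/2}$. Then $d_{\rm eff}=\sum_j\lambda_j/(1+\lambda_j)$.

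Since $B\Sigma B^\top$ has rank at most $L$, Weyl's inequality gives
$$\sum_{j>L}\lambda_j\le\operatorname{tr}(MD)\le n\max_i\sigma_{0,i}^2/\sigma^2.$$
Thus $d_{\rm eff}\le\min\{K,\ L+n\max_i\sigma_{0,i}^2/\sigma^2\}$, and Theorem 4.4 applies. ∎

**Remark B.3 (Integer allocations).** For $n>K$, the counts $\lceil(n-K)\omega_i\rceil$ use at most $n$ pulls, and their information matrix $M$ dominates $(1-K/n)M_\omega$. Since $Q$ is concave and nondecreasing with $Q(0)=0$, we also have $Q(M)\succeq(1-K/n)Q(M_\omega)$. The bounds of Theorems 4.1, 4.2 and 4.6 therefore hold for these counts after multiplying the quantity under the square root by $n/(n-K)$. Inequality (12) holds for any integer counts, with $g$ computed from their posterior covariance.
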